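# Sharp convergence rates for the optimal guidance of mobile sensors estimating a 2D diffusion-advection process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Paley showed that sensor guidance computed from a finite-dimensional model of a diffusion-advection process becomes optimal as the model is refined. They assumed a compact set of guidance functions, square-integrable sensor kernels and trace-class noise, and left the rate open. This paper determines the worst-case rate for Galerkin approximation by Laplacian eigenfunctions. Let the kernels have Besov smoothness $\kappa\in[-1,\frac12]$ and the noise have smoothness $\sigma\in[0,\frac12]$, with $\rho=\kappa+\sigma>-1$ and the borderline $\kappa=-\sigma<0$ excluded. With $N^2$ modes on the square, the loss of optimality is $O(N^{-r})$, where $r=\min\{2+\rho,2+2\rho\}$. The bound needs no compactness and is uniform over vehicle dynamics, constraints and mobility costs. It persists when the finite-dimensional filter is run on the true measurements. It covers point sensors when $\sigma>0$ and, for a centered cost, space-time white noise when $\kappa>-1$. The exponent is sharp in each smoothness class. With advection and sufficiently noisy sensors of smoothness $\frac12$, even a one-mode initial uncertainty makes the optimal cost converge at exactly the order $N^{-3}$.

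*Keywords:* Infinite-dimensional systems; Mobile sensors; Kalman–Bucy filter; Galerkin approximation.

## 1 Introduction

Vehicles that monitor a spreading pollutant follow paths planned on a truncated model of a partial differential equation. Their measurements are also processed by a truncated filter. To choose the size of the model, a designer needs to know how much performance the two truncations cost.

For static sensors, convergence of approximately optimal locations has been studied by Zhang and Morris [17] and by Wu, Jacob and Elbern [16]. For mobile sensors, Burns and Rautenberg [7, 8] developed the Riccati theory of the trace criterion. Cheng and Paley [1] added a general mobility cost. Their main result [1, Theorem 4.2] states that the approximate optimal cost and the true cost of the approximate guidance both converge to the exact optimum. It restricts the guidance to a bounded, uniformly Lipschitz family. They list a convergence rate, state constraints and control-affine vehicles as future work, and report apparently exponential convergence in simulations. More recent work [4, 14] formulates and computes sensor paths for Bayesian inverse problems.

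Rates are known for a given Riccati equation. Kroller and Kunisch [12] obtained second order in the operator norm, up to a logarithm and an initial singularity. Hansen, Stillfjord and Åberg [10] extended this to a full discretization. Burns and Cheung [6] obtained optimal Galerkin rates in spaces of compact operators. Lasiecka and Triggiani [13] treat algebraic Riccati equations with unbounded coefficients, and Aalto [2] bounds the spatial error of a discrete-time filter. We are not aware of a rate for the guidance problem. An estimate of the whole covariance would not give the right rate in general, because its leading error can be independent of the guidance.

This paper makes three contributions.

1. For eigenfunction Galerkin schemes, it gives rates for both limits in [1, Theorem 4.2], without compactness of the guidance set. Both errors are $O(N^{-2})$ under the regularity assumed in [1], and $O(N^{-3})$ for the data simulated there.
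2. It bounds the loss of the design that is actually implemented, namely the approximate guidance together with the approximate filter. The bound allows control-affine dynamics and state constraints. It also allows point sensors with sufficiently regular noise, or white noise with sufficiently regular sensors.
3. It proves that the exponents are sharp in each smoothness class, and that smoother data do not in general give an order above three.

Several tools are classical. The Wiener–Hopf description of the filter is in [11]. Dropping the prior trace from the cost is a familiar device in Bayesian design; see the review [3]. The gain in order obtained by testing an error against regular functions underlies negative-norm estimates [15] and weak error estimates for stochastic equations [9]. Here these ideas are combined with a factorization of the Galerkin error that gives endpoint bounds uniformly over all measurable sensor paths.

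Section 2 describes the model and the filter, and Section 3 poses the optimization problems. Section 4 states the rates, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the appendices.

## 2 Background

### 2.1 Notation and terminology

The domain $\Omega\subset\mathbb R^2$ is bounded and either convex or of class $C^2$. Let $\mathcal H=L^2(\Omega)$, with norm $\|\cdot\|$. The superscript $\star$ marks an adjoint, and $*$ marks an optimal quantity. We write $(\phi\circ\phi)\psi=\langle\phi,\psi\rangle\phi$. Constants $C$ never depend on $N$ or on the sensor path.

Let $A_0=-a\nabla^2$, $a>0$, with Dirichlet conditions. Its eigenvalues are $\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $\phi_k$ and $\phi_1>0$. For $|s|\le2$, the space $\dot H^s$ has norm $\|f\|_s=\|A_0^{s/2}f\|$. Thus $\dot H^1=H_0^1$ and $\dot H^2=H^2\cap H_0^1$.

For $j\ge0$, let $\Delta_j$ project onto the modes with $4^j\lambda_1\le\lambda_k<4^{j+1}\lambda_1$. Define $X_s$ by the norm
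$$
|f|_s=\sup_j2^{js}\|\Delta_jf\|\quad(0<|s|<2),\qquad |f|_0=\|f\|.
$$
Then $\dot H^s\subset X_s\subset\dot H^{s'}$ continuously for $s'<s$. For $s\ne0$, $X_s$ is the real interpolation space $(\dot H^{s_0},\dot H^{s_1})_{\theta,\infty}$ whenever $s_0<s<s_1$ and $s=(1-\theta)s_0+\theta s_1$ [5, Section 5.6].

### 2.2 Dynamics of the mobile sensors

The joint state $\zeta$ of the $m_s$ sensors includes their locations $x_i\in\mathbb R^2$. It obeys
$$
\dot\zeta=\alpha(\zeta,t)+\beta(\zeta,t)p,\qquad\zeta(0)=\zeta_0,\qquad0\le t\le t_f. \tag{1}
$$
The admissible set $\mathcal P$ consists of the square-integrable guidance functions with $p(t)\in P$ almost everywhere and $\zeta(t)\in\Xi(t)$ for all $t$. The sets $\Xi(t)$ can encode obstacles or a minimum separation.

### 2.3 Abstract linear system

Let $B=\mathbf v\cdot\nabla$ with $\mathbf v\in\mathbb R^2$, and let $\mathcal S(t)$ be the semigroup generated by $\mathcal A=-A_0-B$. The process satisfies $\dot{\mathcal Z}=\mathcal A\mathcal Z+w$. The Gaussian noise $w$ is white in time with covariance $Q(t)$. The initial state is independent of $w$ and Gaussian with covariance $\Pi_0$. We take its mean to be zero, since a known mean can be subtracted from the process and the data.

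Let $\mu$ be Lebesgue measure on $[0,t_f]$ plus a unit mass at $0$. Put $D(0)=\Pi_0^{1/2}$ and $D(\tau)=Q(\tau)^{1/2}$ for $\tau>0$. The variables $\langle\mathcal Z(t),\psi\rangle$ form a centered Gaussian family whose covariances are the inner products in $\mathcal W=L^2(\mu;\mathcal H)$ of the functions
$$
(f_t\psi)(\tau)=\mathbf 1_{\tau<t}\,D(\tau)\mathcal S^\star(t-\tau)\psi. \tag{2}
$$
This defines the process even when $\mathcal Z(t)\notin\mathcal H$.

Sensor $i$ has kernel $\mathcal C_i(x_i,t)$, and the measurement noise has covariance $R>0$. Let $c(t)=[\mathcal C_1(x_1(t),t),\dots,\mathcal C_{m_s}(x_{m_s}(t),t)]R^{-1/2}$. The normalized measurements are
$$
dy_i=\langle\mathcal Z(t),c_i(t)\rangle\,dt+dv_i,
$$
where $v$ is an independent standard Brownian motion. The assumptions are as follows.

**(A1)** For some $\kappa\in[-1,\frac12]$, $\sup_{i,x,t}|\mathcal C_i(x,t)|_\kappa<\infty$. Each coefficient $\langle\mathcal C_i(x,t),\phi_k\rangle$ is continuous in $x$ and measurable in $t$.

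**(A2)** $D$ is strongly measurable, and for some $\sigma\in[0,\frac12]$ the measure $\nu(d\tau)=\|D(\tau)\|^2_{\mathcal L(\mathcal H;X_\sigma)}\mu(d\tau)$ is finite. Moreover $\rho:=\kappa+\sigma>-1$, and $\rho\ne0$ unless $\kappa=\sigma=0$.

**(A3)** $\int\sum_k|D(\tau)\phi_k|_\sigma^2\,\mu(d\tau)<\infty$.

Assumption (A3) is used only for statements about the value of the cost. For $\sigma=0$ it is the trace-class hypothesis of [1]. Space-time white noise, $Q=I$, satisfies the integrability condition in (A2) with $\sigma=0$, but not (A3).

**Lemma 2.1.**

(a) *The point sensor $\mathcal C_i(x)=\delta_x$, set to zero for $x\notin\Omega$, satisfies (A1) with $\kappa=-1$.*

(b) *The average over a square of fixed size centered at $x$ satisfies (A1) with $\kappa=\frac12$. Also, $H^1(\Omega)\subset X_{1/2}$ continuously.*

(c) *If $\Pi_0$ and a constant $Q$ have integral kernels in $C^2(\bar\Omega\times\bar\Omega)$, the integrals in (A2) and (A3) are finite with $\sigma=\frac12$.*

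### 2.4 Kalman–Bucy filter

Put $o(s)=f_sc(s)$ and define the covariances
$$
\Sigma(t)=f_t^\star f_t,\qquad\Gamma(t,s)=f_t^\star o(s),\qquad K(t,s)=o(t)^\star o(s). \tag{3}
$$
A linear estimator has the form $\hat{\mathcal Z}(t)=\int_0^tG(t,s)\,dy(s)$. Here $G$ is a square-integrable row of $m_s$ elements of $\mathcal H$, and inner products of rows are summed over their entries.

The estimator lowers the mean-square error of mode $k$ by $\mathbb E\langle\mathcal Z,\phi_k\rangle^2-\mathbb E\langle\mathcal Z-\hat{\mathcal Z},\phi_k\rangle^2$. Summing over $k$ and integrating in time gives the *variance reduction*
$$
\mathcal V(\zeta,G)=\int_0^{t_f}\!\Big[\int_0^t\!\big(2\langle\Gamma(t,s),G(t,s)\rangle-\|G(t,s)\|^2\big)ds-\int_0^t\!\!\int_0^t\!\langle G(t,s)K(s,s'),G(t,s')\rangle\,ds\,ds'\Big]dt. \tag{4}
$$
The kernel $K$ is nonnegative definite, so (4) is strictly concave in $G$. Its maximizer $G^\zeta$ is the impulse response of the optimal filter and solves
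$$
G^\zeta(t,s)+\int_0^tG^\zeta(t,s')K(s',s)\,ds'=\Gamma(t,s). \tag{5}
$$
Write $V(\zeta)=\mathcal V(\zeta,G^\zeta)$, and let $\Pi(t)$ be the error covariance of this filter.

**Lemma 2.2.** *Under (A1) and (A2), $\int_0^{t_f}\|o(s)\|^2ds\le C$ and $0\le V(\zeta)=\int_0^{t_f}\operatorname{Tr}(\Sigma-\Pi)\,dt\le C$. If $c$ is bounded in $\mathcal H$, then $\Pi$ is the unique bounded solution of*
$$
\Pi(t)=\Sigma(t)-\int_0^t\mathcal S(t-s)\Pi(s)c(s)c(s)^\star\Pi(s)\mathcal S^\star(t-s)\,ds. \tag{6}
$$

Equation (6) is the Riccati equation used in [1].

### 2.5 Finite-dimensional approximation

Let $P_N$ be the orthogonal projection onto a space $\mathcal H_N$ spanned by finitely many of the $\phi_k$. Let $\varepsilon_N^{-2}$ be the smallest omitted eigenvalue, and assume $\varepsilon_N\to0$. Set
$$
A_N=P_N\mathcal AP_N,\qquad S_N(t)=e^{tA_N}P_N .
$$
The *sine scheme* of [1] uses $\Omega=(0,1)^2$ and the modes $2\sin(\pi ix)\sin(\pi ly)$ with $i,l\le N$. In that case $\varepsilon_N\asymp N^{-1}$.

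Replacing $\mathcal S$ by $S_N$ in (2)–(6) defines $f_t^N,\Sigma_N,\Gamma_N,K_N,\mathcal V_N,G_N^\zeta,V_N$ and $\Pi_N$. These describe the finite-dimensional model with data $P_N\Pi_0P_N$, $P_NQP_N$ and $P_Nc$. In particular, $G_N^\zeta$ is the impulse response of
$$
d\hat Z_N=A_N\hat Z_N\,dt+\Pi_NP_Nc\,\big(dy-(P_Nc)^\star\hat Z_N\,dt\big),\qquad\hat Z_N(0)=0. \tag{7}
$$

## 3 Problem formulation

As in [1], the mobility cost is
$$
J_{\rm m}(p)=\int_0^{t_f}\big(h(\zeta,t)+g(p,t)\big)\,dt+h_f(\zeta(t_f)).
$$
The exact and approximate problems are
$$
\underset{p\in\mathcal P}{\text{minimize}}\quad\bar J(p)=J_{\rm m}(p)-V(\zeta), \tag{P}
$$
$$
\underset{p\in\mathcal P}{\text{minimize}}\quad\bar J_N(p)=J_{\rm m}(p)-V_N(\zeta). \tag{AP}
$$
Under (A3), these centered costs differ by constants from the costs of [1],
$$
J(p)=J_{\rm m}(p)+\int_0^{t_f}\operatorname{Tr}\Pi\,dt,\qquad J_N(p)=J_{\rm m}(p)+\int_0^{t_f}\operatorname{Tr}\Pi_N\,dt .
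$$
They therefore have the same minimizers. Problem (P) remains meaningful when $\operatorname{Tr}\Pi$ is infinite.

We measure the loss of optimality by two *regrets*:
$$
\mathcal R(p)=\bar J(p)-\inf_{\mathcal P}\bar J,\qquad\hat{\mathcal R}_N(p)=J_{\rm m}(p)-\mathcal V(\zeta,G_N^\zeta)-\inf_{\mathcal P}\bar J .
$$
Under (A3), $\mathcal R(p)=J(p)-J^*$ is the quantity studied in [1]. It presumes that the exact filter is available. The larger regret $\hat{\mathcal R}_N$ is incurred when the true measurements are fed to (7).

Two more assumptions give existence.

**(A4)** The maps $\alpha,\beta$ are continuous, and Lipschitz in $\zeta$ uniformly in $t$. The set $P$ is closed and convex, and each $\Xi(t)$ is closed.

**(A5)** The functions $h,g,h_f$ are continuous and nonnegative. The function $g$ is convex in $p$, with $g\ge d_1|p|^2$ on $P$ for some $d_1>0$. Some admissible guidance has finite mobility cost.

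**Theorem 3.1.** *Under (A1), (A2), (A4) and (A5), problems (P) and (AP) have solutions.*

## 4 Accuracy of the approximate optimal guidance

Define
$$
r=\min\{2+\rho,\;2+2\rho\}.
$$
Under (A3), also define $\ell_N=\int_0^{t_f}\operatorname{Tr}(\Sigma-\Sigma_N)\,dt$. This number does not involve the sensors.

**Theorem 4.1.** *Let (A1) and (A2) hold, and use the approximation of Section 2.5. There is a constant $C_0$ such that, for every $N$ and every measurable path $\zeta$,*
$$
|V(\zeta)-V_N(\zeta)|\le C_0\varepsilon_N^r,\qquad|\mathcal V(\zeta,G_N^\zeta)-V_N(\zeta)|\le C_0\varepsilon_N^r. \tag{8}
$$
*Consider any vehicle dynamics, any admissible set, and any nonnegative mobility cost that is finite somewhere on that set. If $p_N$ solves (AP) to within $\eta\ge0$, then*
$$
0\le\mathcal R(p_N)\le\hat{\mathcal R}_N(p_N)\le2C_0\varepsilon_N^r+\eta. \tag{9}
$$
*If (A3) also holds, the optimal costs satisfy*
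$$
|J^*-J_N^*-\ell_N|\le C_0\varepsilon_N^r,\qquad|\ell_N|\le C\varepsilon_N^{2+2\sigma}. \tag{10}
$$
*With the other data fixed, $C_0=O(\|R^{-1}\|)$ as $\|R^{-1}\|\to0$.*

For the sine scheme and $\eta=0$, Lemma 2.1 gives the following upper bounds.

| Sensors | Noise | $(\kappa,\sigma)$ | Both regrets | Error in optimal cost |
|---|---|---|---|---|
| $L^2$ kernels | trace class | $(0,0)$ | $N^{-2}$ | $N^{-2}$ |
| square average | trace class | $(\frac12,0)$ | $N^{-5/2}$ | $N^{-2}$ |
| square average | space-time white | $(\frac12,0)$ | $N^{-5/2}$ | not defined |
| square average | $C^2$ covariance kernels | $(\frac12,\frac12)$ | $N^{-3}$ | $N^{-3}$ |
| point | $C^2$ covariance kernels | $(-1,\frac12)$ | $N^{-1}$ | $N^{-1}$ |

The first row is the regularity assumed in [1], and the fourth row contains its simulations. In the excluded case $\kappa=-\sigma<0$, lowering $\kappa$ slightly gives every exponent below $2$.

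The same argument removes the compactness hypothesis for general approximation schemes, though without a rate.

**Proposition 4.2.** *Let (A1)–(A3) hold with $\kappa=\sigma=0$. Take any finite-dimensional subspaces $\mathcal H_N$ and operators $A_N\in\mathcal L(\mathcal H_N)$ such that $e^{tA_N}P_N$ is uniformly bounded on $[0,t_f]$ and converges strongly to $\mathcal S(t)$. Then (8)–(10) hold with the powers of $\varepsilon_N$ replaced by a sequence that tends to zero and does not depend on the path.*

**Remark 4.3.** In [1], the kernels need only be locally bounded in $x$. This suffices for optimal guidance under (A3)–(A5). For a fixed $p_0$ of finite cost,
$$
J_{\rm m}(p_N^*)\le J_{\rm m}(p_0)+\int_0^{t_f}\operatorname{Tr}\Sigma_N\,dt\le C,
$$
and likewise for $p^*$. Hence all optimal paths lie in one bounded set, to which the problems can be restricted.

## 5 Sharpness results

This section uses the sine scheme. The first result shows that (9) and (10) cannot be improved, over a whole smoothness class, by any prescribed factor tending to zero.

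**Theorem 5.1.** *Fix a pair $(\kappa,\sigma)$ allowed by (A1) and (A2), and a positive sequence $\omega_N\to0$. Each statement below holds for some problem, independent of $N$, that satisfies (A1)–(A5) and has $\mathbf v=0$, $Q=0$, a rank-one $\Pi_0$ and two single-integrator sensors.*

(a) *For infinitely many $N$, every solution of (AP) has $\mathcal R(p_N^*)\ge\omega_NN^{-r}$. One sensor has a smooth kernel. The other can be the square average if $\kappa=\frac12$, or the point sensor if $\kappa=-1$.*

(b) *For infinitely many $N$, $|J^*-J_N^*|\ge\omega_NN^{-\min\{r,\,2+2\sigma\}}$.*

The next result explains why the smoothness scale stops at $\frac12$. Advection produces a term that does not vanish on the boundary, even when the initial uncertainty is a single eigenfunction.

**Proposition 5.2.** *Let $\mathbf v\ne0$, $\Pi_0=\phi_1\circ\phi_1$ and $Q=0$. Put $u(t)=\mathcal S(t)\phi_1$ and $z(s)=\int_s^{t_f}\mathcal S^\star(t-s)u(t)\,dt$, and let $\mathbf n$ be the outer normal. Then*
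$$
\lim_{N\to\infty}N^3\ell_N=-\frac4{3a\pi^4}\int_0^{t_f}\!\!\int_{\partial\Omega}(\mathbf v\cdot\mathbf n)^2\,\partial_{\mathbf n}u\,\partial_{\mathbf n}z<0. \tag{11}
$$
*If (A1) holds with $\kappa=\frac12$ and $\|R^{-1}\|$ is sufficiently small, then for every guidance problem allowed in Theorem 4.1 and all large $N$,*
$$
C^{-1}N^{-3}\le J_N^*-J^*\le CN^{-3}.
$$

**Remark 5.3.** Smooth data therefore do not guarantee exponential convergence. The proposition does not give a lower bound for the particular parameters simulated in [1].

The convergence argument in [1] uses that the approximate costs increase with $N$. This holds for the traces of $P_N\Pi P_N$, but Proposition 5.2 shows that it can fail for the Galerkin Riccati solution. The proofs here do not use monotonicity.

## 6 Conclusion

For eigenfunction Galerkin schemes under (A1) and (A2), the computed guidance and filter are together optimal to within $O(\varepsilon_N^r)$. The exponent is sharp for the sine scheme in each smoothness class. When $\kappa>\sigma$, the regret has a better worst-case order than the optimal cost, so a plot of optimal costs can understate the quality of the guidance.

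The results concern global or nearly global solutions of (AP). Local solutions, the exact order on the line $\kappa=-\sigma<0$, and point sensors with $\sigma=0$ are not treated.

## Appendix A. Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** (a) The Dirichlet heat kernel is dominated by the free one, so $\sum_ke^{-\lambda_kt}\phi_k(x)^2\le(4\pi at)^{-1}$. Taking $t=(4^{j+1}\lambda_1)^{-1}$ gives $\|\Delta_j\delta_x\|^2\le C4^j$. The coefficients are continuous because $\phi_k\in H^2\cap H_0^1$, extended by zero, is continuous.

(b) Suppose that for each $l\in(0,1]$ there is $f_l\in H_0^1$ with
$$
\|f-f_l\|\le Ml^{1/2},\qquad\|\nabla f_l\|\le Ml^{-1/2}.
$$
Since $\|\Delta_jf\|\le\|f-f_l\|+C2^{-j}\|\nabla f_l\|$, the choice $l=2^{-j}$ gives $|f|_{1/2}\le CM$.

Let $E$ be the intersection of the open square with $\Omega$. For $f=\mathbf 1_E$, take $f_l=\min\{1,\operatorname{dist}(\cdot,\mathbb R^2\setminus E)/l\}$. It differs from $f$ on a set of area at most $Cl$, uniformly in the center. Continuity of the coefficients follows from continuity of translations in $L^2$.

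For $f\in H^1(\Omega)$, take $f_l=f\min\{1,\operatorname{dist}(\cdot,\partial\Omega)/l\}$. The two bounds follow from the trace inequality $\int_{\operatorname{dist}(x,\partial\Omega)<l}f^2\le Cl\|f\|_{H^1}^2$.

(c) Let $D^2$ have kernel $k\in C^2$. For $\psi\in C_c^\infty(\Omega)$ we have $\|D\partial_i\psi\|^2=\langle\psi,Q_i\psi\rangle$, where $Q_i$ has the continuous nonnegative definite kernel $\partial_{x_i}\partial_{y_i}k$. By Mercer's theorem, $D^2$ and $Q_i$ are trace class. Thus $D\partial_i$ extends to a Hilbert–Schmidt operator, whose adjoint is $-\partial_iD$. Hence $D:\mathcal H\to H^1(\Omega)$ is Hilbert–Schmidt, and (b) applies. ∎

For a pair $(\kappa,\sigma)$ allowed by (A1) and (A2), define
$$
[U]=\sup\{|\langle\psi,Uf\rangle|:|\psi|_\kappa\le1,\ |f|_\sigma\le1\},
$$
$$
\gamma=\max\{0,-\rho/2\}<\tfrac12,\qquad b(t)=\mathbf 1_{t>0}\,t^{-\gamma}.
$$
Note that $r=2+\rho-2\gamma>0$. Since $D(\tau)$ is self-adjoint,
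$$
\|D(\tau)U^\star\psi\|\le\|D(\tau)\|_{\mathcal L(\mathcal H;X_\sigma)}\,[U]\,|\psi|_\kappa. \tag{A.1}
$$

**Lemma A.1.** *Let $U$ be any of $\mathcal S,\mathcal S^\star,S_N,S_N^\star$. Let $0<t\le t_f$ and $s\in[-1,\frac12]$.*

(a) *$U(t)$ is uniformly bounded on $X_s$ and on $\dot H^q$ for $|q|\le2$. For $s<q\le2$, $\|U(t)f\|_q\le Ct^{-(q-s)/2}|f|_s$.*

(b) *$|BU(t)f|_s\le Ct^{-\vartheta}|f|_s$ for some $\vartheta=\vartheta(s)<1$.*

(c) *$[U(t)]\le Cb(t)$.*

**Proof.** (a) We treat $S_N$. The argument for $\mathcal S$ is identical, and taking adjoints only changes the sign of $\mathbf v$.

For complex $u\in\mathcal H_N$, skew-symmetry of $B$ gives
$$
\operatorname{Re}\langle-A_Nu,u\rangle=\|u\|_1^2,\qquad|\operatorname{Im}\langle A_Nu,u\rangle|\le C\|u\|_1^2.
$$
The numerical ranges of the operators $-A_N$ thus lie in one sector of half-angle less than $\pi/2$. Hence $\|S_N(t)\|\le1$ and $\|A_NS_N(t)\|\le C/t$.

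The first identity also gives $\|u\|_1\le C\|A_Nu\|$. Since $\|Bu\|\le C\|u\|_1$, the norms $\|A_Nu\|$ and $\|u\|_2$ are equivalent, uniformly in $N$. Therefore $U(t)$ is bounded on $\dot H^2$ and maps $\mathcal H$ to $\dot H^2$ with norm at most $C/t$.

Duality and the semigroup property give
$$
\|U(t)f\|_q\le Ct^{-(q-q_0)/2}\|f\|_{q_0}
$$
for $(q_0,q)=(2,2)$, $(-2,-2)$ and $(-2,2)$. Complex interpolation extends this to $-2\le q_0\le q\le2$. Real interpolation then gives the statements for $X_s$.

(b) The operator $B$ maps $\dot H^1$ to $\mathcal H$ and, by duality, $\mathcal H$ to $\dot H^{-1}$. For $s\le0$, interpolation gives $|Bu|_s\le C\|u\|_{s+1}$, so $\vartheta=\frac12$ works. For $s>0$, Lemma 2.1(b) gives $|Bu|_s\le C\|Bu\|_{H^1}\le C\|u\|_2$, so $\vartheta=1-s/2$ works.

(c) The case $\kappa=\sigma=0$ is contractivity. If $\rho>0$, choose $-\kappa<q<\sigma$ and use boundedness on $\dot H^q$. If $\rho<0$, choose $\sigma<q<-\kappa$. Then (a) gives
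$$
|\langle\psi,U(t)f\rangle|\le\|U^\star(t/2)\psi\|_{-q}\|U(t/2)f\|_q\le Ct^{\rho/2}|\psi|_\kappa|f|_\sigma .\qquad∎
$$

**Proof of Lemma 2.2.** By (A.1) and Lemma A.1(c),
$$
\|o(s)\|^2\le C\int b(s-\tau)^2\nu(d\tau).
$$
This is integrable in $s$ because $2\gamma<1$. The operators $f_t:\mathcal H\to\mathcal W$ are uniformly bounded, so $0\le V\le\|\Gamma\|_{L^2}^2\le C$.

Define $O_tu=\int_0^to(s)u(s)\,ds$ and $Y(t)=(I+O_tO_t^\star)^{-1}$. By (5), the covariance of the optimal estimate is
$$
\Sigma(t)-\Pi(t)=f_t^\star O_t(I+O_t^\star O_t)^{-1}O_t^\star f_t=f_t^\star(I-Y(t))f_t.
$$
Its trace is the maximum of the bracket in (4). This proves the formula for $V$ and shows that $\Pi(t)=f_t^\star Y(t)f_t$.

Differentiating the inverse gives $I-Y(t)=\int_0^tYoo^\star Y\,ds$. The operator $Y(s)$ preserves the functions supported in $[0,s)$, and on these $f_t^\star=\mathcal S(t-s)f_s^\star$. If $c$ is bounded in $\mathcal H$, it follows that
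$$
f_t^\star Y(s)o(s)=\mathcal S(t-s)\Pi(s)c(s).
$$
This yields (6). Gronwall's inequality gives uniqueness. The same proof applies to $S_N$. ∎

## Appendix B. Proof of Theorem 3.1

Suppose that $\zeta^n\to\zeta$ uniformly. By (A1), $P_Nc^n\to P_Nc$ pointwise and boundedly. Since $0\le\Pi_N\le\Sigma_N$, Gronwall's inequality in the approximate version of (6) gives $V_N(\zeta^n)\to V_N(\zeta)$. Estimate (8), whose proof does not use this theorem, shows that $V$ is the uniform limit of the $V_N$. Thus $V$ and $V_N$ are bounded and continuous.

By (A5), a minimizing sequence $p^n$ for either problem is bounded in $L^2$. By (A4) and Gronwall's inequality, its states are bounded in $H^1(0,t_f)$. Along a subsequence, $p^n\rightharpoonup p$ and $\zeta^n\to\zeta$ uniformly.

The integral form of (1) passes to the limit because $\alpha(\zeta^n,\cdot)$ and $\beta(\zeta^n,\cdot)$ converge uniformly. The constraints pass to the limit because $\Xi(t)$ is closed and $P$ is closed and convex.

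The functional $\int g(p,t)\,dt$ is convex, and it is strongly lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous. All other terms of the cost converge, so $p$ is optimal. ∎

## Appendix C. Proofs of Theorem 4.1 and Proposition 4.2

**Lemma C.1.** *There are functions $e_N\ge0$ on $(0,t_f]$ with $[\mathcal S(t)-S_N(t)]\le e_N(t)$ and*
$$
\int_0^{t_f}e_N\,dt+\sup_{\tau\in\mathbb R}\int_0^{t_f}e_N(t)b(t-\tau)\,dt+\sup_t\,te_N(t)\le C\varepsilon_N^r. \tag{C.1}
$$

**Proof.** Put $T_N(t)=e^{-tA_0}(I-P_N)$. Let $j_N$ index the block that contains the smallest omitted eigenvalue, so that $2^{-j_N}\le C\varepsilon_N$. Summing over blocks gives
$$
[T_N(t)]\le\varphi_N(t):=\sum_{j\ge j_N}2^{-j\rho}e^{-4^j\lambda_1t},
$$
$$
\int_0^\infty\varphi_N(t)t^{-\gamma}dt\le C\sum_{j\ge j_N}2^{-jr}\le C\varepsilon_N^r .
$$
Both $\varphi_N$ and $t^{-\gamma}$ are nonincreasing on $(0,\infty)$. Thus $\int_0^\infty\varphi_N(t)b(t-\tau)\,dt$ is largest at $\tau=0$, and $t\varphi_N(t)\le\int_0^t\varphi_N$. Hence $\varphi_N$ satisfies (C.1).

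Let $f\in X_\sigma$, $u=\mathcal S(\cdot)f$ and $u^\perp=(I-P_N)u$. Project the equation for $u$ onto the omitted and the retained modes. Variation of constants gives
$$
u^\perp(t)=T_N(t)f-\int_0^tT_N(t-s)Bu(s)\,ds, \tag{C.2}
$$
$$
P_Nu(t)-S_N(t)f=-\int_0^tS_N(t-s)Bu^\perp(s)\,ds. \tag{C.3}
$$
Choose $\mathsf k(t)=Ct^{-\vartheta}$, with $\vartheta<1$, so that it bounds the operators in Lemma A.1(b) for both $s=\kappa$ and $s=\sigma$. From (C.2),
$$
|\langle\psi,u^\perp(t)\rangle|\le(\varphi_N+\mathsf k*\varphi_N)(t)\,|\psi|_\kappa|f|_\sigma .
$$
This is first obtained for finite sums of eigenfunctions $\psi$. It extends to $X_\kappa$ by truncation, since $u^\perp(t)\in\dot H^2$.

By (C.3) and skew-symmetry of $B$,
$$
\langle\psi,(\mathcal S(t)-S_N(t))f\rangle=\langle\psi,u^\perp(t)\rangle+\int_0^t\langle BS_N^\star(t-s)\psi,u^\perp(s)\rangle\,ds .
$$
We may therefore take $e_N=\varphi_N+2\mathsf k*\varphi_N+\mathsf k*\mathsf k*\varphi_N$.

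It remains to check that convolution with $\mathsf k$ preserves (C.1). For the two integrals, this follows from Fubini's theorem. For the last term, use
$$
t(\mathsf k*e)(t)\le\|t\mathsf k\|_\infty\|e\|_{L^1}+\|\mathsf k\|_{L^1}\|te\|_\infty .\qquad∎
$$

**Proof of Theorem 4.1.** Extend $e_N$ by zero outside $(0,t_f]$. Pointwise bounds below hold almost everywhere. For $q\in\{0,\max(\kappa,0)\}$, define the weights
$$
\varpi(s)=1+\int b(s-\tau)\,\nu(d\tau),\qquad\varpi_q(t)=1+\int_{[0,t)}(t-\tau)^{-q/2}\nu(d\tau).
$$
Both belong to $L^2(0,t_f)$, and $\varpi_0$ is bounded.

*Step 1: bounds on the filters.* By (A.1) and Lemma A.1(c),
$$
|K(s',s)|\le C\int b(s'-\tau)b(s-\tau)\,\nu(d\tau).
$$
Minkowski's inequality gives $\|K(\cdot,s)\|_{L^2}\le C\varpi(s)$. For $s<t$,
$$
\Gamma(t,s)=\int_{[0,s)}\mathcal S(t-\tau)D(\tau)^2\mathcal S^\star(s-\tau)c(s)\,\mu(d\tau),
$$
and hence
$$
\|\Gamma(t,s)\|_q\le C\int_{[0,s)}(t-\tau)^{-q/2}b(s-\tau)\,\nu(d\tau)\le C\varpi_q(t)\varpi(s).
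$$
The last inequality holds because $q>0$ implies $\gamma=0$.

The inverse of $I+K$ on $L^2(0,t)$ is a contraction. Apply this to each modal coefficient in (5), and sum the squares with weights $\lambda_k^q$. The result is
$$
\|G^\zeta(t,\cdot)\|_{L^2(0,t;\dot H^q)}\le C\varpi_q(t).
$$
Returning to (5) and using the Cauchy–Schwarz inequality gives
$$
\|G(t,s)\|_q\le C\varpi_q(t)\varpi(s) \tag{C.4}
$$
for $G=G^\zeta$. The same argument proves (C.4) for $G=G_N^\zeta$.

*Step 2: errors in the covariances.* For $\psi,\chi\in X_\kappa$, (A.1) and Lemmas A.1 and C.1 give
$$
|\langle f_t\psi,f_s\chi\rangle-\langle f_t^N\psi,f_s^N\chi\rangle|\le C\,\Theta_N(t,s)\,|\psi|_\kappa|\chi|_\kappa, \tag{C.5}
$$
where
$$
\Theta_N(t,s)=\int\big(e_N(t-\tau)b(s-\tau)+b(t-\tau)e_N(s-\tau)\big)\,\nu(d\tau).
$$
By (C.1), $\int_0^{t_f}e_N(t-\tau)\varpi(t)\,dt\le C\varepsilon_N^r$ uniformly in $\tau$. By Cauchy–Schwarz, $\int_0^{t_f}b(s-\tau)\varpi(s)\,ds\le C$. Therefore
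$$
\int_0^{t_f}\!\!\int_0^{t_f}\varpi(t)\varpi(s)\Theta_N(t,s)\,ds\,dt\le C\varepsilon_N^r. \tag{C.6}
$$

*Step 3: errors in the variance reduction.* Let $G$ be $G^\zeta$ or $G_N^\zeta$, and take $q=\max(\kappa,0)$. Then $|G(t,s)|_\kappa\le C\|G(t,s)\|_q$.

Subtract the exact and approximate versions of (4). To the term containing $\Gamma-\Gamma_N$, apply (C.5) with $\psi=G_i(t,s)$ and $\chi=c_i(s)$. To the term containing $K-K_N$, apply (C.5) with two sensor kernels, followed by (C.4) with index $0$ and (C.6). This gives
$$
|\mathcal V(\zeta,G)-\mathcal V_N(\zeta,G)|\le C\int_0^{t_f}\!\varpi_q(t)\int_0^t\varpi(s)\Theta_N(t,s)\,ds\,dt+C\varepsilon_N^r .
$$
If $\kappa\le0$, then $\varpi_q$ is bounded and (C.6) controls the integral. If $\kappa>0$, then $b=\mathbf 1_{(0,\infty)}$ and $\varpi$ is bounded. In that case (C.1) gives
$$
\int_0^t\Theta_N(t,s)\,ds\le\int_{[0,t)}\big((t-\tau)e_N(t-\tau)+\|e_N\|_{L^1}\big)\,\nu(d\tau)\le C\varepsilon_N^r,
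$$
and $\varpi_q$ is integrable. In both cases,
$$
|\mathcal V(\zeta,G)-\mathcal V_N(\zeta,G)|\le C_0\varepsilon_N^r,\qquad G\in\{G^\zeta,G_N^\zeta\}. \tag{C.7}
$$
These two kernels maximize $\mathcal V$ and $\mathcal V_N$, respectively, so (8) follows.

When $\|R^{-1}\|\le1$, the bounds for $c$ and for $G$ each carry a factor $\|R^{-1}\|^{1/2}$. Each term above contains at least two such factors. This proves the assertion about $C_0$.

*Step 4: regrets.* Since $\mathcal V(\zeta,G_N^\zeta)\le V(\zeta)$, we have $\mathcal R\le\hat{\mathcal R}_N$. For the path $\zeta$ of $p_N$, (8) gives
$$
J_{\rm m}(p_N)-\mathcal V(\zeta,G_N^\zeta)\le\inf\bar J_N+\eta+C_0\varepsilon_N^r\le\inf\bar J+\eta+2C_0\varepsilon_N^r .
$$
This is (9).

*Step 5: optimal costs.* Under (A3), $J(p)-J_N(p)=\ell_N-(V-V_N)(\zeta)$. Together with (8), this proves the first bound in (10). For the second, note that
$$
\operatorname{Tr}\Sigma(t)=\int_{[0,t)}\sum_k\|\mathcal S(t-\tau)D(\tau)\phi_k\|^2\mu(d\tau),
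$$
and likewise for $\Sigma_N$. Apply Lemma C.1 with the pair $(\sigma,\sigma)$, and use boundedness of the semigroups on $X_\sigma$:
$$
\int_0^{t_f}\big|\|\mathcal Sf\|^2-\|S_Nf\|^2\big|\,dt=\int_0^{t_f}|\langle(\mathcal S+S_N)f,(\mathcal S-S_N)f\rangle|\,dt\le C\varepsilon_N^{2+2\sigma}|f|_\sigma^2 .
$$
Take $f=D(\tau)\phi_k$, sum over $k$, and integrate with respect to $\mu$. ∎

**Proof of Proposition 4.2.** For $\kappa=\sigma=0$, Step 1 uses only uniform boundedness of the semigroups. It shows that both filter kernels are uniformly bounded. Put
$$
d_N(t)=\int_{[0,t)}\|D(\tau)\|_{\rm HS}\,\|(\mathcal S-S_N)(t-\tau)D(\tau)\|_{\rm HS}\,\mu(d\tau),
$$
where HS denotes the Hilbert–Schmidt norm. Strong convergence, (A3) and dominated convergence give $\|d_N\|_{L^1}\to0$.

Estimate (C.5) holds with $\Theta_N(t,s)=d_N(t)+d_N(s)$. Hence both the left side of (C.7) and $|\ell_N|$ are at most $C\|d_N\|_{L^1}$. The remaining deductions are unchanged. ∎

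## Appendix D. Proof of Theorem 5.1

*Step 1: the data.* Take $t_f=1$ and $R=I$. We will choose large integers $j_n\ge2$ with $j_{n+1}\ge j_n+2$. No constant in this proof depends on that choice. Put $N_n=2^{j_n}-1$. Then $P_{N_n}$ retains every block $j\le j_n-2$ and removes every block $j\ge j_n$.

Choose $\chi\in X_\kappa$ with
$$
\langle\chi,\phi_1\rangle\ge c_0,\qquad\|\Delta_{j_n}\chi\|\ge c_02^{-n}2^{-\kappa j_n},\qquad c_0>0.
$$
If $\psi_j$ is a unit vector in block $j$, one may take $\chi=\phi_1+\sum_n2^{-n}2^{-\kappa j_n}\psi_{j_n}$.

The two physical sensors, placed at the center of the square, also qualify. The point sensor has coefficients $\pm2$ on all modes with two odd indices, so $\|\Delta_j\chi\|\ge c_02^j$ for large $j$. For the square of half-width $\varrho<\frac12$, the coefficient of mode $(i,1)$ with $i$ odd is a fixed multiple of $\pm\sin(\pi i\varrho)/i$. The mean of $\sin^2(\pi i\varrho)$ over long runs of odd integers tends to $\frac12$. Hence $\|\Delta_j\chi\|\ge c_02^{-j/2}$ for large $j$.

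Set
$$
z_0=\phi_1+\sum_n2^{-n}2^{-\sigma j_n}\frac{\Delta_{j_n}\chi}{\|\Delta_{j_n}\chi\|},\qquad\Pi_0=z_0\circ z_0 .
$$
Then $|z_0|_\sigma\le2$, so (A2) and (A3) hold.

Sensor 1 has guidance set $\{0\}$ and kernel $\chi$. Sensor 2 starts at $(0,\frac12)$ and moves horizontally with speed $p(t)\in[0,1]$. At abscissa $x\in[0,1]$ its kernel is $x\phi_1$, extended as a constant beyond each end of this interval. Take $g=|p|^2$ and $h=0$. The terminal cost is chosen in Step 4.

*Step 2: the exact error.* The process is a standard normal variable times $\mathcal S(t)z_0$. Therefore
$$
\operatorname{Tr}\Pi(t)=\frac{m(t)}{1+I(t)+I_p(t)},
$$
where
$$
m(t)=\|\mathcal S(t)z_0\|^2,\quad u(s)=\langle\chi,\mathcal S(s)z_0\rangle,\quad I(t)=\int_0^tu^2ds,\quad I_p(t)=\int_0^tx(s)^2e^{-2\lambda_1s}ds .
$$
For $N=N_n$, replacing $z_0$ by $P_Nz_0$ gives $m_N,u_N,I_N$ and leaves $I_p$ unchanged. With $\iota_n=I-I_N$,
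$$
E_n(p):=J_N(p)-J(p)=\int_0^1\frac{m\,\iota_n\,dt}{(1+I_N+I_p)(1+I+I_p)}-\int_0^1\frac{(m-m_N)\,dt}{1+I_N+I_p}. \tag{D.1}
$$
Here $e^{-2\lambda_1}\le m\le2$, and $I(1)\le C$ by Lemma A.1(c). Also
$$
4^{-n}2^{-2\sigma j_n}e^{-8\cdot4^{j_n}\lambda_1t}\le m(t)-m_N(t)\le2^{-2\sigma j_n}e^{-2\cdot4^{j_n}\lambda_1t}. \tag{D.2}
$$
The functions $u_N$ and $u-u_N$ are sums of decaying exponentials with nonnegative coefficients. They satisfy
$$
u_N(s)\ge c_0e^{-\lambda_1},\qquad(u-u_N)(s)\ge c_04^{-n}2^{-\rho j_n}e^{-4^{j_n+1}\lambda_1s}.
$$
Since $u^2-u_N^2=2u_N(u-u_N)+(u-u_N)^2$, the function $\iota_n$ is increasing and concave. The sequence $\delta_n=\iota_n(1)$ is decreasing, and
$$
t\delta_n\le\iota_n(t)\le\delta_n,\qquad\delta_n\ge C^{-1}16^{-n}2^{-rj_n}. \tag{D.3}
$$

*Step 3: proof of (b).* Take $h_f=0$. If $\kappa<\sigma$, then $r<2+2\sigma$, and (D.1)–(D.3) give
$$
E_n(p)\ge C^{-1}16^{-n}2^{-rj_n}-C2^{-(2+2\sigma)j_n}.
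$$
If $\kappa\ge\sigma$, then $r\ge2+2\sigma$. Keep $z_0$ and replace the kernel of sensor 1 by $\phi_1$. Now $\iota_n=0$, and
$$
-E_n(p)\ge C^{-1}4^{-n}2^{-(2+2\sigma)j_n}.
$$
Both bounds hold for every $p$, so they pass to the optimal values. Choosing each $j_n$ large enough proves (b).

*Step 4: proof of (a).* Return to the kernel $\chi$, and write $\theta=x(1)$. Then $I_p(t)\le\min\{\theta^2,t^3\}$. Since $x(s)\ge\theta/2$ for $s\ge1-\theta/2$, we also have $I_p(t)\ge C^{-1}\theta^3$ for $t\ge1-\theta/4$.

Compare (D.1) at the guidance $0$ and at $p$. The first integrand decreases by an amount between $C^{-1}\iota_nI_p$ and $C\iota_nI_p$. The second integral decreases by an amount between $0$ and $\int_0^1(m-m_N)t^3dt\le C_22^{-8j_n}$. Hence there are constants $0<c_1\le1\le C_1$ with
$$
c_1\theta^4\delta_n-C_22^{-8j_n}\le E_n(0)-E_n(p)\le C_1\theta^2\delta_n. \tag{D.4}
$$
Define
$$
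\theta_1=1,\qquad\theta_n'=\theta_n^2\sqrt{c_1/(8C_1)},\qquad\theta_{n+1}=\theta_n'/2,\qquad F_n=\tfrac12c_1\theta_n^4\delta_n .
$$
The numbers $\theta_n$ do not depend on the indices $j_n$. By (D.3) and $r\le3$, we can choose the $j_n$ successively so that
$$
F_n\ge\omega_{N_n}N_n^{-r},\qquad F_n\ge2C_22^{-8j_n}.
$$
The sequence $F_n$ decreases to zero. Let $F$ be continuous and nondecreasing on $[0,1]$, with $F(0)=0$ and $F=F_n$ on $[\theta_n',\theta_n]$.

Let $W(\theta)$ be the infimum of $\int_0^1(\operatorname{Tr}\Pi+p^2)\,dt$ over the guidance functions with $x(1)=\theta$. This functional is Lipschitz in the $L^1$ norm of $p$. Moving $p$ linearly toward $0$ or toward $1$ changes $x(1)$ by exactly the $L^1$ distance moved. Thus $W$ is Lipschitz.

Take $h_f=\max W-W(\theta)+F(\theta)$, extended continuously and nonnegatively. The infimum of $J$ at terminal abscissa $\theta$ is then $\max W+F(\theta)$. Consequently $p=0$ is optimal, and $\mathcal R(p)\ge F(x(1))$ for every $p$.

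Let $N=N_n$. By (D.4),
$$
\inf_{x(1)=\theta_n}J_N(p)-J_N(0)\le F_n-2F_n+\tfrac12F_n=-\tfrac12F_n .
$$
Every $p$ with $x(1)<\theta_n'$, on the other hand, satisfies
$$
J_N(p)-J_N(0)\ge-C_1(\theta_n')^2\delta_n=-\tfrac14F_n .
$$
So every solution of (AP) has $x(1)\ge\theta_n'$. Its regret is at least $F_n\ge\omega_NN^{-r}$. ∎

## Appendix E. Proof of Proposition 5.2

Put $u_N=S_N(\cdot)\phi_1$ and $z_N(s)=\int_s^{t_f}S_N^\star(t-s)(u+u_N)(t)\,dt$. For $\Phi,\Psi\in L^2(0,t_f;H^1(\Omega))$, define
$$
\mathcal B_N(\Phi,\Psi)=\int_0^{t_f}\!\!\int_0^t\langle\Phi(t),T_N(t-s)\Psi(s)\rangle\,ds\,dt .
$$
We have
$$
\|u\|^2-\|u_N\|^2=\|u^\perp\|^2+\langle u+u_N,P_Nu-u_N\rangle .
$$
The first term is $O(N^{-4})$ because $u$ is bounded in $\dot H^2$. Insert (C.3) and then (C.2) in the second term. Since $T_N(t)\phi_1=0$, this gives
$$
\ell_N=-\mathcal B_N(Bz_N,Bu)+O(N^{-4}). \tag{E.1}
$$

*Step 1: the limit of the forms.* Use Lemma 2.1(b), the bound on $\varphi_N$ for $\kappa=\sigma=\frac12$, and Young's inequality. They show that the forms $N^3\mathcal B_N$ are uniformly bounded on $L^2(0,t_f;H^1)$. We claim that
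$$
N^3\mathcal B_N(\Phi,\Psi)\to\frac2{3a\pi^4}\int_0^{t_f}\!\!\int_{\partial\Omega}\Phi\Psi. \tag{E.2}
$$
By density and the trace theorem, we may assume that $\Phi$ and $\Psi$ are smooth on $[0,t_f]\times\bar\Omega$. Their sine coefficients $\Phi_{il},\Psi_{il}$, and the time derivatives of these, are $O((il)^{-1})$. With $\lambda_{il}=a\pi^2(i^2+l^2)$, an omitted mode contributes
$$
\lambda_{il}^{-1}\int_0^{t_f}\Phi_{il}\Psi_{il}\,dt+O\big(\lambda_{il}^{-2}(il)^{-2}\big).
$$
The remainders sum to $O(N^{-5})$. The modes with both indices above $N$ contribute $O(N^{-4})$.

For fixed $l$, put $\Phi_l(x)=\sqrt2\int_0^1\Phi(x,y)\sin(\pi ly)\,dy$. Integration by parts gives
$$
\Phi_{il}=\frac{\sqrt2}{\pi i}\big(\Phi_l(0)-(-1)^i\Phi_l(1)\big)+O(i^{-2}).
$$
Since $\sum_{i>N}i^{-4}\sim\frac13N^{-3}$ and the alternating sum is $O(N^{-4})$,
$$
N^3\sum_{i>N}\frac{\Phi_{il}\Psi_{il}}{\lambda_{il}}\to\frac2{3a\pi^4}\big(\Phi_l(0)\Psi_l(0)+\Phi_l(1)\Psi_l(1)\big).
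$$
The left side is bounded by $Cl^{-2}$. Dominated convergence and Parseval's identity give the integral over the two vertical sides. Exchanging the indices gives the horizontal sides and proves (E.2).

*Step 2: the limit of $z_N$.* Let $f\in\dot H^2$ and $t>0$. Then $A_NP_Nf\to\mathcal Af$ in $\mathcal H$. Also, $S_N(t)\to\mathcal S(t)$ in operator norm, by Lemma C.1 with $\kappa=\sigma=0$. Therefore
$$
A_N\big(S_N(t)f-P_N\mathcal S(t)f\big)\to\mathcal S(t)\mathcal Af-\mathcal A\mathcal S(t)f=0 .
$$
The norm equivalence in the proof of Lemma A.1 gives $S_N(t)f\to\mathcal S(t)f$ in $\dot H^2$. The same holds for the adjoints. Uniform boundedness on $\dot H^2$ and dominated convergence now give $z_N\to2z$ in $L^2(0,t_f;\dot H^2)$.

*Step 3: conclusion.* On the boundary, $Bu=(\mathbf v\cdot\mathbf n)\partial_{\mathbf n}u$, and likewise for $z$. Thus (E.1) and (E.2) give the limit in (11).

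For $0<t<t_f$, the maximum principle makes $u$ and $z$ positive in $\Omega$. By the parabolic Hopf lemma, both have strictly negative outer normal derivatives on the open sides. Since $\mathbf v\cdot\mathbf n\ne0$ on at least two sides, the limit is strictly negative.

Finally, Theorem 4.1 with $\kappa=\sigma=\frac12$ gives
$$
|J_N^*-J^*+\ell_N|\le C\|R^{-1}\|N^{-3}
$$
for small $\|R^{-1}\|$. Together with (11), this proves the last assertion. ∎
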